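# Order-Optimal Exploration without Look-Ahead in Reward-Free Kernel-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Provably efficient exploration in kernel-based Reinforcement Learning (RL) relies on planning: the agent estimates the transitions and steers towards uncertain regions. Kayal et al. (2025) observed that Greedy Max Variance, a heuristic that never plans, often performs about as well in simulations. We ask: *can exploration without look-ahead attain the optimal dependence on the accuracy $\epsilon$?* For kernels with information gain $O(n^{1/p})$, we show that the worst-case sample complexity of the heuristic has exponent exactly $2(\frac{p}{p-1})^{H-1}$ in $1/\epsilon$. It is therefore doubly exponential in the episode length $H$. We then show that mixing the heuristic with a randomly restarted copy of itself lowers the exponent to $2+\frac{2}{p-1}$, for every such kernel and every $H$. This exponent is optimal even with a generative model. The algorithm discards no samples and needs no optimistic closure assumption. It pays a factor exponential in $H$, which we prove unavoidable without look-ahead. Finally, for Matérn kernels on a cube, uniformly random actions attain the best exponent known for any algorithm.

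## 1 INTRODUCTION

Kernel models allow RL to be analyzed with nonlinear function approximation over infinite state and action spaces. In the reward-free framework, an agent first collects transitions without seeing a reward. It must then return an $\epsilon$-optimal policy for a reward revealed afterwards.

Qiu et al. (2021) treated very smooth kernels. For polynomial eigendecay with parameter $p>1$, Vakili et al. (2024) and Kayal et al. (2025) obtained sample complexities of order $\epsilon^{-\theta}$, where throughout this paper
$$q=\frac{p}{p-1},\qquad \theta=2q=2+\frac{2}{p-1}.$$
The former assume a scaling law for the eigenvalues on subdomains. The latter assume optimistic closure and work with *unbiased* samples, whose locations are independent of the noise in the observed transitions. Planning destroys this independence, so their online algorithm keeps only one transition per episode.

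The experiments of Kayal et al. also include a heuristic that they do not analyze. Greedy Max Variance plays the most uncertain action at the current state, ignores where that action leads, and keeps every sample. Its samples are automatically unbiased, and it often performs close to their online algorithm. This suggests the following question: *does exploration need to look ahead at all in order to reach the exponent $\theta$?*

With finitely many actions, random exploration costs a factor $|\mathcal A|^{H}$ and leaves the exponent unchanged (Xiao et al., 2022). With a kernel, the number of distinguishable actions grows polynomially in $1/\epsilon$. The same reasoning then predicts an exponent linear in $H$. We show that the heuristic is far worse than this prediction, and that a small modification is far better.

- **Greedy Max Variance has worst-case exponent exactly $2q^{H-1}$** (Theorem 2). The lower bound uses a Matérn kernel, two states, and an interval of actions together with one isolated action. For $p=2$ and $H=10$ the exponent is $1024$, while $\theta=4$.
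- **Random restarts give the exponent $\theta$ for every kernel with parameter $p$** (Theorem 4). The main tool is one policy, computed without data, that covers every policy in every kernel MDP (Theorem 3).
- **The cost of not looking ahead is exponential in $H$** (Theorem 5). Our upper and lower bounds identify the base of the exponential up to a constant factor.
- **For Matérn kernels on a cube, passive data suffice** (Theorem 6). Hu and Simchi-Levi (2026) improved on $\theta$ for these kernels with an algorithm that plans. We reach their exponent with uniformly random actions, under a weaker assumption on the transitions.

To our knowledge, no published online algorithm, with or without planning, attains $\theta$ for all such kernels without a closure or scaling assumption. The planning algorithms above remain better in their dependence on $H$.

Section 2 formulates the problem, Section 3 describes the algorithms, and Section 4 states the results. Further related work and all proofs are in the appendix. We report no simulations.

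## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Episodic MDP

The state space $\mathcal S$ and action space $\mathcal A$ are compact metric spaces, and $\mathcal Z=\mathcal S\times\mathcal A$. An episode has $H\ge2$ steps, rewards $r_h:\mathcal Z\to[0,1]$, and unknown transition distributions $P_1,\dots,P_{H-1}$. Initial states are drawn independently from an unknown distribution $\mu$, which may be a point mass.

We write $P_hV(z)=\int V(s')P_h(ds'|z)$. The value functions $V_h^\pi$ and $V^\star_h$ are defined as usual. The symbols $\mathbb E_\pi$ and $\mathbb P_\pi$ refer to a fresh episode under $\pi$, with any collected data held fixed.

### 2.2 Reward-Free RL Framework

Exploration lasts $N\ge4$ episodes and visits pairs $z_{h,n}=(s_{h,n},a_{h,n})$. Planning maps the data and a reward $r$ to a policy $\hat\pi$. Its suboptimality is
$$\mathrm{Gap}(r)=\mathbb E_{s\sim\mu}\big[V_1^\star(s;r)-V_1^{\hat\pi}(s;r)\big].$$
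We average over $\mu$ because an online learner has no access to states it cannot reach.

**Definition 1 (Myopic exploration).** An exploration rule is *myopic* if $a_{h,n}$ is a function of the rule's random seed and of the states $s_{h',n'}$ with $h'\le h$ and $n'\le n$.

A myopic rule never uses the outcome of an earlier step-$h$ action when it acts at step $h$.

### 2.3 Kernel Ridge Regression

Let $k$ be a continuous positive definite kernel on $\mathcal Z$ with $k(z,z)\le1$. Let $\|\cdot\|$ be the norm of its reproducing kernel Hilbert space (RKHS), and let $\phi(z)=k(z,\cdot)$. For points $z_1,\dots,z_n$ with Gram matrix $\mathbf K_n$, put $k_n(z)=(k(z,z_i))_{i\le n}$. The regression weights and the uncertainty are
$$\zeta(z)=(\mathbf K_n+I)^{-1}k_n(z),\qquad \sigma_n^2(z)=k(z,z)-k_n(z)^\top\zeta(z).$$
We set the ridge parameter to $1$; any other fixed value changes only constants. We write $\sigma_{h,n}$ for the uncertainty computed from $z_{h,1},\dots,z_{h,n}$, and
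$$u_{h,n}(s)=\max_a\sigma_{h,n}(s,a).$$

**Assumption 1.** For a known $B\ge1$, we have $\|P_hV\|\le B$ for all $h$ and all measurable $V:\mathcal S\to[0,1]$.

**Assumption 2.** For some $D$ and every $n\ge2$, there is a set $\mathcal Z_n\subset\mathcal Z$ of at most $n^D$ points such that $\min_{z'\in\mathcal Z_n}\|\phi(z)-\phi(z')\|\le1/n$ for all $z$.

**Assumption 3.** The information gain $\Gamma(n)=\sup\frac12\log\det(I+\mathbf K_n)$ is at most $\gamma n^{1/p}$, for some $\gamma$ and some $p>1$.

Assumption 1 follows from the RKHS bound on transition densities in Kayal et al., and Assumption 2 is their discretization assumption. Assumption 3 holds under polynomial eigendecay with uniformly bounded eigenfunctions, and for Matérn kernels (Appendix G).

Fix continuous functions $r_h^0$ independently of the data. Let $\mathcal R$ be the set of $[0,1]$-valued rewards with $\|r_h-r_h^0\|\le B$ for all $h$. A guarantee over $\mathcal R$ covers an RKHS ball of rewards simultaneously (take $r^0=0$). It also covers any one continuous reward (take $r^0=r$).

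We put $L=\log(NH/\delta)$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the kernel and its domain. Maximizers are selected measurably.

## 3 ALGORITHM DESCRIPTION

### 3.1 Planning Phase

We use least squares value iteration and project each prediction onto an RKHS ball. This keeps all value functions in a class fixed in advance.

> **Algorithm 1 (Planning).** Set $f_H=0$. For $h=H,\dots,1$:
> 1. If $h<H$, compute $\hat g_h(z)=\sum_{n\le N}\zeta_{h,n}(z)V_{h+1}(s_{h+1,n})$, where $\zeta_h$ is the weight vector of the step-$h$ data. Choose $f_h$ with $\|f_h\|\le BH$ to minimize $\sup_z|f_h(z)-\hat g_h(z)|/(\sigma_{h,N}(z)+N^{-1/2})$.
> 2. Set $Q_h=r_h+f_h$ and $V_h=\Pi_{[0,H]}\max_aQ_h(\cdot,a)$, where $\Pi$ denotes clipping. Let $\hat\pi_h$ be greedy for $Q_h$.

The minimizer exists because the ball is compact in the uniform norm.

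### 3.2 Exploration Phase

The first rule is the heuristic of Kayal et al.

> **Algorithm 2 (Greedy Max Variance).** Play $a_{h,n}\in\arg\max_a\sigma_{h,n-1}(s_{h,n},a)$.

For a state $s$, let $b_1(s),b_2(s),\dots$ be the actions that this rule would choose if it started with no data and were shown $s$ repeatedly. This sequence depends only on the kernel. The *restart policy* $\pi^0$ plays $b_J(s)$, where $J$ is drawn afresh at each step from
$$\mathbb P(J=j)\propto(j+B^\theta)^{-1-1/(2\theta)},\qquad j\ge1.$$

> **Algorithm 3 (Greedy Max Variance with restarts).** At each step, toss a fair coin. On heads, play $a_{h,n}\in\arg\max_a\sigma_{h,n-1}(s_{h,n},a)$. On tails, draw $a_{h,n}$ from $\pi^0(\cdot|s_{h,n})$.

Both algorithms are myopic and keep every transition.

### 3.3 Computational Complexity

Neither exploration rule runs value iteration. A draw from $\pi^0$ takes $J$ variance maximizations and no interaction with the environment. The index $J$ is heavy-tailed, but capping it at $N$ preserves the exponent (Appendix D). The projection in Algorithm 1 is a convex problem. Our claims concern sample complexity only.

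## 4 ANALYSIS OF THE SAMPLE COMPLEXITY

### 4.1 Confidence Intervals

Every $V_h$ produced by Algorithm 1 for a reward in $\mathcal R$ lies in
$$\mathcal V_h=\big\{\Pi_{[0,H]}\max_a(r_h^0+f)(\cdot,a):\ \|f\|\le2BH\big\}.$$

**Theorem 1 (Confidence Bounds).** *Let Assumptions 1 and 2 hold, let the exploration be myopic, and put $\beta=CBHL^{3/2}$. With probability at least $1-\delta$, for all $h<H$, $z\in\mathcal Z$ and $V\in\mathcal V_{h+1}$,*
$$\Big|P_hV(z)-\sum_n\zeta_{h,n}(z)V(s_{h+1,n})\Big|\le\beta\big(\sigma_{h,N}(z)+N^{-1/2}\big).$$
*On this event, Algorithm 1 satisfies*
$$\sup_{r\in\mathcal R}\mathrm{Gap}(r)\le4\beta\sum_{h<H}\big(x_h+N^{-1/2}\big),\qquad x_h:=\sup_\pi\mathbb E_\pi u_{h,N}(s_h).\tag{1}$$

This plays the role of Theorem 1 of Kayal et al. We use chaining over $\mathcal V_{h+1}$ in place of their Mercer expansion, so the value functions need not belong to a second RKHS.

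### 4.2 Sample Complexities

We first determine the rate of the unmodified heuristic.

**Theorem 2.** *(a) Under Assumptions 1–3, with probability at least $1-\delta$, Algorithms 2 and 1 give*
$$\sup_{r\in\mathcal R}\mathrm{Gap}(r)\le CH^2B^pL^{(p+2)/2}\,N^{-1/(2q^{H-1})}.$$

*(b) Let $\mathcal S=\{0,1\}$ and $\mathcal A=[0,1]\cup\{2\}$, and let $k$ be a Matérn kernel on $\mathbb R^2$ with smoothness $\nu=(p-1)/2$. Then Assumptions 2 and 3 hold. For all $H$ and $N$, and every planning procedure applied to the data of Algorithm 2, there are an MDP satisfying Assumption 1 with $B=C$ and a reward with $\|r_h\|\le C$ such that, with probability at least $1/3$,*
$$\mathrm{Gap}(r)\ge c\,N^{-1/(2q^{H-1})}.$$

**Proof sketch of (b).** The greedy rule spreads its actions at the finest resolution that the data permit. Out of $n$ visits to a state, it gives the isolated action only $O(n^{1/q})$. If that action is needed at every step, this loss is composed $H-1$ times.

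**Remark 1.** The constant $c$ does not depend on $H$. Already at the fixed accuracy $\epsilon=c/2$, the heuristic needs $2^{2q^{H-1}}$ episodes.

The restart policy avoids this loss by mixing all resolutions.

**Theorem 3 (Coverage).** *Let Assumptions 1 and 3 hold, and put $\kappa=\theta-\frac14$. For every policy $\pi$, step $h$ and bounded measurable $g\ge0$,*
$$\big(\mathbb E_\pi g(s_h)\big)^\kappa\le(CB^{\theta-2})^{h-1}\,\mathbb E_{\pi^0}\big[g(s_h)^\kappa\big].$$

The essential point is that $\kappa$ is smaller than $\theta$ and does not grow with $h$.

**Theorem 4.** *Under Assumptions 1–3, with probability at least $1-\delta$, Algorithms 3 and 1 give*
$$\sup_{r\in\mathcal R}\mathrm{Gap}(r)\le CBHL^{3/2}\left(\frac{(CB^{\theta-2})^{H-2}L}{N}\right)^{1/\theta}.$$
*In particular, $N=\tilde O\big((CB^{\theta-2})^{H-2}(BH/\epsilon)^{\theta}\big)$ episodes suffice for accuracy $\epsilon$.*

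**Proof sketch.** Suppose that the best probability of reaching some region is $x$. The region must be learned to accuracy $\epsilon/x$, which takes about $(x/\epsilon)^\theta$ greedy visits. By Theorem 3, it is visited at a rate of order at least $x^\kappa$. So about $x^{\theta-\kappa}\epsilon^{-\theta}\le\epsilon^{-\theta}$ episodes suffice.

**Theorem 5.** *Take the kernel and domain of Theorem 2(b), $B\ge C$ and $\epsilon\le1/12$. Suppose a myopic rule and a planning procedure achieve $\mathrm{Gap}(r)\le\epsilon$ with probability at least $2/3$, for each MDP satisfying Assumption 1 and each reward with $\|r_h\|\le B$. Then*
$$N\ge(cB^{\theta-2})^{H-1}\epsilon^{-\theta}.$$
*An arbitrary rule needs $N\ge cB^{\theta-2}\epsilon^{-\theta}$, even if it may make $N$ generative queries at each step.*

**Remark 2.** The myopic bounds in Theorems 4 and 5 differ by a factor $C^HB^2$, up to logarithms. In the worst case over kernels, each step without look-ahead thus costs a factor $\Theta(B^{2/(p-1)})$, independent of $\epsilon$.

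Particular kernels admit exponents below $\theta$. The last theorem shows that the known improvement for Matérn kernels does not require look-ahead either.

**Theorem 6.** *Let $k$ be a Matérn kernel with smoothness $\nu$ on $\mathcal S\times\mathcal A=[0,1]^{d_s}\times[0,1]^{d_a}$, where $d_s,d_a\ge1$ and $d=d_s+d_a$. Put*
$$\theta_*=2+\max\Big\{\frac{d_a}{\nu},\ \frac{2d}{2\nu+d_s}\Big\}.$$
*Let Assumption 1 hold, and collect $N\ge4H$ episodes with independent uniform actions. There is a planning procedure such that, for every continuous reward,*
$$\mathbb E\,\mathrm{Gap}(r)\le C^H\big(\log^4N/N\big)^{1/\theta_*}.$$
*Here $C$ may also depend on $B$.*

**Remark 3.** We have $\theta_*<2+d/\nu$, the exponent of Kayal et al. for this kernel. Hu and Simchi-Levi (2026) show that the minimax regret over $T$ episodes is $\tilde\Theta(T^{1-1/\theta_*})$ when the rewards and transition densities have bounded RKHS norm. Theorem 6 attains the corresponding sample complexity exponent from passive data, and it does not require densities to exist.

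## 5 CONCLUSION

In the worst case over kernels with a given $p$, look-ahead in exploration improves the dependence on the horizon but not the exponent of the accuracy. Greedy Max Variance misses that exponent by a wide margin, and random restarts recover it. We have not determined the rate of the unmodified heuristic for Matérn kernels on a full cube, since our counterexample uses an isolated action. The factor $C^HB^2$ in Remark 2 also remains open.

## A Related Work

### A.1 Comparison to the Existing Work

| Method | Look-ahead | Additional conditions | Exponent of $1/\epsilon$ | Growth in $H$ |
|---|---|---|---|---|
| Vakili et al. (2024) | yes | eigenvalue scaling | $\theta$ | polynomial |
| Kayal et al. (2025), online | yes | optimistic closure | $\theta$ | polynomial |
| Hu and Simchi-Levi (2026), from regret | yes | Sobolev kernel, densities, observed rewards | $\theta_*$ | polynomial |
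| **Theorem 2** | no | none | $2q^{H-1}$ | doubly exponential |
| **Theorems 4 and 5** | no | none | $\theta$ | exponential |
| **Theorem 6** | no | Matérn kernel on a cube | $\theta_*$ | exponential |

The use of unbiased samples comes from Kayal et al. Hu and Simchi-Levi also restrict value functions to those that are greedy for an RKHS ball, and they also use local polynomials.

### A.2 Literature Review

Xiao et al. (2022) use combination locks to prove exponential lower bounds for passive data collection with finitely many actions. Theorem 5 combines such a lock with bump functions as in Scarlett et al. (2017). Dann et al. (2022) study "myopic" exploration in a different sense, namely random perturbations of a reward-greedy policy.

Bennett et al. (2023) use smoothness in the action to compare an arbitrary policy with uniform actions over one step, losing a power. The first inequality in Appendix F is of that kind. Theorem 3 constructs a suitable action distribution for an arbitrary kernel, and shows that the lost powers do not compound across steps. Amortila et al. (2024) study relaxed notions of coverage for policy covers that depend on the MDP.

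Ruan et al. (2021) show that designs computed separately for each context can lose a factor of the dimension. This is why Algorithm 3 keeps its greedy half.

## B Proof of Theorem 1

We begin with standard facts (Srinivas et al., 2010; Vakili et al., 2021).

**Lemma 1.** *For any points $z_1,\dots,z_n$:*

*(a) $\sigma_n^2(z)=\sup_{f\ne0}f(z)^2/\big(\|f\|^2+\sum_if(z_i)^2\big)$. In particular, $\sigma_n\le1$, and adding points cannot increase it.*

*(b) $\|\zeta(z)\|_2\le\sigma_n(z)$ and $|f(z)-\sum_i\zeta_i(z)f(z_i)|\le\|f\|\sigma_n(z)$. Both $\|\zeta(z)-\zeta(z')\|_2$ and $|\sigma_n(z)-\sigma_n(z')|$ are at most $\|\phi(z)-\phi(z')\|$.*

*(c) Under Assumption 3, for $t\in(0,1]$, at most $(4\gamma)^qt^{-\theta}$ indices $i$ satisfy $\sigma_{i-1}(z_i)>t$.*

*Proof.* Put $\Sigma=I+\sum_i\phi(z_i)\otimes\phi(z_i)$. Then
$$\sigma_n^2(z)=\langle\phi(z),\Sigma^{-1}\phi(z)\rangle,\quad \zeta_i(z)=\langle\phi(z_i),\Sigma^{-1}\phi(z)\rangle,\quad \phi(z)-\sum_i\zeta_i(z)\phi(z_i)=\Sigma^{-1}\phi(z).$$
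Part (a) is the Cauchy–Schwarz inequality with its equality case. For every $v$,
$$\|\Sigma^{-1}v\|^2+\sum_i\langle\phi(z_i),\Sigma^{-1}v\rangle^2=\langle v,\Sigma^{-1}v\rangle\le\|v\|^2.$$
Taking $v=\phi(z)$ and $v=\phi(z)-\phi(z')$ gives (b).

For (c), keep only the $m$ indices in question. By (a), their sequential uncertainties still exceed $t$. The identity $\log\det(I+\mathbf K_m)=\sum_i\log(1+\sigma_{i-1}^2(z_i))$ for this subsequence gives $mt^2/2\le2\gamma m^{1/p}$. ∎

**Lemma 2.** *Let $f_H=0$, and define $Q_h,V_h,\hat\pi_h$ from functions $f_h$ as in step 2 of Algorithm 1. If $|f_h-P_hV_{h+1}|(s,a)\le e_h(s)$ for all $h<H$ and all $(s,a)$, then*
$$\mathrm{Gap}(r)\le2\sum_{h<H}\sup_\pi\mathbb E_\pi e_h(s_h).$$

*Proof.* Since $V^\star_h$ and $V_h^{\hat\pi}$ take values in $[0,H]$, clipping does not increase the positive parts below. Hence
$$(V_h^\star-V_h)_+(s)\le e_h(s)+P_h(V_{h+1}^\star-V_{h+1})_+(s,\pi_h^\star(s)),$$
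$$(V_h-V_h^{\hat\pi})_+(s)\le e_h(s)+P_h(V_{h+1}-V_{h+1}^{\hat\pi})_+(s,\hat\pi_h(s)).$$
Both left sides vanish at $h=H$. Unroll the two recursions and add them. ∎

**Step 1: myopic samples are unbiased.** Write $s_{h+1,n}=F_h(z_{h,n},U_{h,n})$ with independent uniform variables $U_{h,n}$. By Definition 1 and induction on $h$, the pairs $(z_{h,n})_{n\le N}$ are functions of the seed, the initial states and $(U_{h',n})_{h'<h,\,n\le N}$. Conditionally on these variables, the states $s_{h+1,n}$ are therefore independent with laws $P_h(\cdot|z_{h,n})$. Fix $h$ and condition in this way.

**Step 2: entropy.** Put $R=2BH$. By Zhang (2002, Theorem 4), for $\eta\le R$ the ball $\{\|f\|\le R\}$, restricted to $m$ points with $\|\phi\|\le1$, has an $\eta$-cover in the maximum norm of log-size at most $C(R/\eta)^2\log(2mR/\eta)$.

Apply this on $\mathcal Z_N$ and extend to $\mathcal Z$ using Assumption 2. Maximizing over $a$ and clipping do not increase uniform distances. So for $4R/N\le\eta\le R$, the class $\mathcal V_{h+1}$ has a uniform $\eta$-cover of log-size at most $C(R/\eta)^2\log N$.

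**Step 3: a fixed point.** Fix $z\in\mathcal Z_N$, write $\zeta=\zeta_h(z)$, and let
$$X=\sup_{V\in\mathcal V_{h+1}}\Big|\sum_n\zeta_n\big(V(s_{h+1,n})-P_hV(z_{h,n})\big)\Big|.$$
The symmetrized process has sub-Gaussian increments for the metric $\|\zeta\|_2\|V-V'\|_\infty$. It is also Lipschitz in the uniform norm with constant $\sqrt N\|\zeta\|_2$. Dudley's bound, truncated at $4R/N$, gives
$$\mathbb EX\le C\|\zeta\|_2\Big(H+\frac R{\sqrt N}+\int_{4R/N}^R\frac{R\sqrt{\log N}}\eta\,d\eta\Big)\le CR\|\zeta\|_2\log^{3/2}N.$$
Changing $s_{h+1,n}$ changes $X$ by at most $H|\zeta_n|$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$ we have $X\le CRL^{3/2}\sigma_{h,N}(z)$ for all $h$ and all $z\in\mathcal Z_N$. By Lemma 1(b), the noise-free error is at most $BH\sigma_{h,N}(z)$.

**Step 4: all points.** Moving from $z$ to its approximation in $\mathcal Z_N$ changes $P_hV$ by at most $BH/N$, the prediction by at most $H/\sqrt N$, and the uncertainty by at most $1/N$. This proves the confidence bound.

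The function $P_hV_{h+1}$ is feasible in step 1 of Algorithm 1 and has objective at most $\beta$. Hence $|f_h-P_hV_{h+1}|\le2\beta(\sigma_{h,N}+N^{-1/2})$, and Lemma 2 gives (1). ∎

## C Proof of Theorem 2

We use two observations here and in Appendix D.

*Counting.* Let $X_n$ indicate that the greedy rule is used at step $h$ of episode $n$ and that $u_{h,n-1}(s_{h,n})>t$. Then $X_n=1$ implies $\sigma_{h,n-1}(z_{h,n})>t$. Lemma 1(c) gives $\sum_nX_n\le Ct^{-\theta}$.

For a filtration to which $(X_n)$ is adapted, put $\bar X_n=\mathbb E[X_n|\mathcal F_{n-1}]$. The process $\exp\sum_{i\le n}(\bar X_i/2-X_i)$ is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$\sum_n\bar X_n\le CLt^{-\theta}\quad\text{for all $h$ and all dyadic }t\in[1/(2N),1].\tag{2}$$
The tail bounds that we derive from (2) extend to all $t\in[1/N,1]$ by rounding $t$ down. We also work on the event of Theorem 1, applied with $\delta/2$.

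*Integration.* Let $Y\ge0$ and $\lambda>1$. If $\mathbb P(Y>t)\le(y/t)^\lambda$ for all $t>t_0$, then
$$\mathbb EY\le t_0+\frac{\lambda}{\lambda-1}\,y.\tag{3}$$

### C.1 Upper Bound

Let $E_{h,t}=\{s:u_{h,N}(s)>t\}$. This set is contained in $\{u_{h,n-1}>t\}$ for every $n\le N$. For $h=1$, (2) gives $\mu(E_{1,t})\le CLt^{-\theta}/N$. By (3), $x_1\le1/N+C(L/N)^{1/\theta}$.

For $h\ge2$, let $\mathcal F_{n-1}$ contain the earlier episodes and episode $n$ up to $z_{h-1,n}$. Put $f=P_{h-1}(E_{h,t}|\cdot)$. Then $\|f\|\le B$, and by (2),
$$\sum_nf(z_{h-1,n})^2\le\sum_nf(z_{h-1,n})\le CLt^{-2q}.$$
With $\Lambda=B\sqrt L$, Lemma 1(a) yields
$$P_{h-1}(E_{h,t}|s,a)\le C\Lambda\,u_{h-1,N}(s)\,t^{-q}.$$
Apply (3) with $\lambda=q$, and then Jensen's inequality:
$$x_h\le1/N+C(\Lambda x_{h-1})^{1/q}.$$
This also holds for $h=1$ if we set $x_0=N^{-1/2}$.

Take $C\ge1$ in this recursion. The number $A=(2C)^p\Lambda^{p-1}$ satisfies $2C(\Lambda A)^{1/q}=A$. Induction therefore gives $x_h\le AN^{-1/(2q^h)}$. Substituting in (1) proves (a). ∎

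### C.2 Lower Bound

Appendix G verifies Assumptions 2 and 3. It also provides the following functions on $\mathcal Z$:

- The constant $1$, the indicator $\chi$ of $\{s=1\}$, and the indicator $\psi_*$ of the pair $(1,2)$. All three have norm at most $C$.
- For each integer $K\ge1$, bumps $\psi_{K,1},\dots,\psi_{K,K}$. They take values in $[0,1]$, have maximum $1$ and norm at most $CK^\nu$, and have disjoint supports inside $\{1\}\times[0,1]$.

An MDP on two states is specified by $g_h=P_h(1|\cdot)$. It satisfies Assumption 1 whenever $\|1\|+\|g_h\|\le B$ for all $h$. We start in state $1$, take $r_H=\chi$, and set all other rewards to zero. Consider the two MDPs with
$$g_h=\psi_*\quad(h\le H-2),\qquad g_{H-1}=\tfrac12\chi\pm\Delta\psi_*.$$

**Step 1: the isolated action is rarely played.** Suppose state $1$ is visited $n\ge1$ times in total at some step, and take $K=\lceil n^{1/p}\rceil$. At any time, the support of some bump contains at most $n/K$ data points. Lemma 1(a) gives
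$$\max_{a\in[0,1]}\sigma^2(1,a)\ge(CK^{p-1}+n/K)^{-1}\ge cn^{-1/q}.$$
After $m\ge1$ plays of $(1,2)$, the same lemma gives $\sigma^2(1,2)\le1/m$. So the greedy rule plays $(1,2)$ at most $Cn^{1/q}$ times.

For $h\le H-2$, the number of these plays equals the number of visits to state $1$ at step $h+1$. Since $\sum_{i\ge0}q^{-i}=p$, the pair $(1,2)$ is played at most
$$n_*=C^pN^{1/q^{H-1}}$$
times at step $H-1$.

**Step 2: testing.** Take $\Delta=1/(10\sqrt{n_*})$. By the chain rule, the Kullback–Leibler (KL) divergence between the laws of the two datasets is at most $22\Delta^2n_*=0.22$. By Pinsker's inequality, their total variation distance is at most $1/3$.

The optimal values are $\frac12+\Delta$ and $\frac12$. A policy that occupies $(1,2)$ at step $H-1$ with probability $x$ has gap at least $\Delta(1-x)$ in the first MDP and at least $\Delta x$ in the second. Hence, in one of the two MDPs, the returned policy has gap at least $\Delta/2$ with probability at least $1/3$. ∎

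## D Proofs of Theorems 3 and 4

The next lemma lifts a comparison at one state to a comparison along trajectories.

**Lemma 3.** *Let Assumption 1 hold. Suppose a Markov policy $\bar\pi$ satisfies*
$$\big(\max_af(s,a)\big)^{\kappa_0}\le A_0\,\mathbb E_{a\sim\bar\pi(\cdot|s)}f(s,a)\tag{4}$$
*for all $s$ and all $f:\mathcal Z\to[0,1]$ with $\|f\|\le B$. Let $\kappa>\kappa_0\ge1$ and $A=A_0(\kappa/(\kappa-\kappa_0))^\kappa$. Then, for all $\pi$, $h$ and bounded measurable $g\ge0$,*
$$(\mathbb E_\pi g(s_h))^\kappa\le A^{h-1}\,\mathbb E_{\bar\pi}[g(s_h)^\kappa].$$

*Proof.* Let $\bar P_i$ be the state transition operator of $\bar\pi$ at step $i$, and let $T_ig(s)=\max_aP_ig(s,a)$. Fix $s$ and define $y$ by $y^\kappa=A_0\bar P_i(g^\kappa)(s)$. Apply (4) to $f=P_i(g>t|\cdot)$, and then use Markov's inequality. For all $a$ and $t>0$,
$$P_i(g>t|s,a)\le\big(A_0\bar P_i(g>t|s)\big)^{1/\kappa_0}\le(y/t)^{\kappa/\kappa_0}.$$
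By (3) with $t_0=0$,
$$(T_ig)^\kappa\le A\,\bar P_i(g^\kappa).\tag{5}$$
The same power appears on both sides, so (5) can be iterated:
$$(T_1\cdots T_{h-1}g)^\kappa\le A^{h-1}\bar P_1\cdots\bar P_{h-1}(g^\kappa).$$
Finally, $\mathbb E_\pi g(s_h)\le\int T_1\cdots T_{h-1}g\,d\mu$. Jensen's inequality completes the proof. ∎

**Proof of Theorem 3.** We verify (4) for $\pi^0$. Fix $s$ and $f$, let $M=\max_af(s,a)>0$, and put $t=M/(2B)$.

Along the sequence $(s,b_j(s))_j$, the largest uncertainty at $s$ is nonincreasing and is attained at the next point of the sequence. By Lemma 1(c), it is at most $t$ after $m=\lfloor(4\gamma)^qt^{-\theta}\rfloor\le C(B/M)^\theta$ points. Since $0\le f(s,\cdot)\le M$, Lemma 1(a) gives
$$M^2\le t^2\Big(B^2+M\sum_{j\le m}f(s,b_j(s))\Big),\qquad\text{so}\qquad\sum_{j\le m}f(s,b_j(s))\ge\frac{3B^2}M.$$

The normalizing sum in the law of $J$ is at most $2\theta B^{-1/2}$. For $j\le m$ we have $j+B^\theta\le C(B/M)^\theta$, and hence $\mathbb P(J=j)\ge cB^{-\theta}M^{\theta+1/2}$. Therefore
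$$\mathbb Ef(s,b_J(s))\ge cB^{2-\theta}M^{\theta-1/2}.$$
This is (4) with $\kappa_0=\theta-\frac12$ and $A_0=CB^{\theta-2}$. Lemma 3 with $\kappa=\theta-\frac14$ gives the theorem. ∎

**Proof of Theorem 4.** Let $\rho_h$ be the law of $s_h$ under $\pi^0$. Let $A=CB^{\theta-2}\ge1$ be the factor in Theorem 3, and let $\mathcal F_n$ be generated by the first $n$ episodes.

With probability $2^{-h}$, an episode begins with $h-1$ tails followed by a head. Thus $\bar X_n\ge2^{-h}\rho_h(u_{h,n-1}>t)\ge2^{-h}\rho_h(u_{h,N}>t)$. By (2),
$$\rho_h(u_{h,N}>t)\le C2^hLt^{-\theta}/N\qquad(t\ge1/N).$$
Theorem 3 holds for every $g$, so we may apply it to the indicator of this data-dependent set. For every $\pi$,
$$\mathbb P_\pi\big(u_{h,N}(s_h)>t\big)\le(y_h/t)^{\theta/\kappa},\qquad y_h=\big(C(2A)^{h-1}L/N\big)^{1/\theta}.$$
Since $\theta/\kappa>1$, (3) gives $x_h\le1/N+4\theta y_h$. Also $N^{-1/2}\le y_h$. Summing the geometric series in (1) proves the theorem. ∎

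**Capping the restart index.** Replace $J$ by $\min\{J,N\}$. The proof of (4) is unchanged when $m\le N$, and hence when $M\ge\eta_N:=CBN^{-1/\theta}$. For $g$ with values in $[0,1]$, (5) then holds with $(T_ig-\eta_N)_+$ in place of $T_ig$. Iterating adds at most $H\eta_N$ to the bound on $\mathbb E_\pi g(s_h)$, and so to the bound on $x_h$. The bound of Theorem 4 increases by at most $C\beta H^2BN^{-1/\theta}$.

## E Proof of Theorem 5

We use the functions, initial state and reward of Appendix C.2. Note that $1/\nu=\theta-2$. Put
$$\Delta=3\epsilon,\qquad K=\lfloor(c_0B)^{1/\nu}\rfloor,\qquad K'=\lfloor(c_0B/\Delta)^{1/\nu}\rfloor.$$
For $\mathbf j\in[K]^{H-2}$ and $j\in[K']$, define the MDP $(\mathbf j,j)$ by
$$g_h=\psi_{K,j_h}\quad(h\le H-2),\qquad g_{H-1}=\tfrac12\chi+\Delta\psi_{K',j}.$$
The reference MDP $(\mathbf j,0)$ has $g_{H-1}=\chi/2$ instead. For small $c_0$ and $B\ge C$, all these MDPs satisfy Assumption 1, and $K'\ge K\ge6$. Draw all indices independently and uniformly.

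**Step 1: few episodes reach the last transition.** Let $n_h$ count the visits to state $1$ at step $h$. By Step 1 of Appendix B, the step-$h$ pairs of a myopic rule are independent of $j_h$. Since $\sum_i\psi_{K,i}\le\chi$, we get $\mathbb En_{h+1}\le\mathbb En_h/K$ for $h\le H-2$. Hence $\mathbb En_{H-1}\le N/K^{H-2}$, also in the reference MDPs.

**Step 2: the last index is hard to identify.** Each step-$(H-1)$ sample in the support of $\psi_{K',j}$ contributes at most $6\Delta^2$ to $\mathrm{KL}(\mathbb P_{\mathbf j,0}\,\|\,\mathbb P_{\mathbf j,j})$, and the other samples contribute nothing. The supports are disjoint, so the average divergence satisfies
$$\overline{\mathrm{KL}}\le\frac{6\Delta^2N}{K^{H-2}K'}.$$

A policy with gap at most $\epsilon$ in $(\mathbf j,j)$ must occupy the support of $\psi_{K',j}$ at step $H-1$ with probability at least $2/3$. Given $\mathbf j$, a policy can do so for at most one $j$. By the Pinsker and Jensen inequalities, the average success probability is at most $1/K'+(\overline{\mathrm{KL}}/2)^{1/2}$.

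Success probability $2/3$ thus forces $\overline{\mathrm{KL}}\ge1/2$, and so
$$N\ge\frac{K^{H-2}K'}{12\Delta^2}\ge(cB^{\theta-2})^{H-1}\epsilon^{-\theta}.$$
For an arbitrary rule or a generative model, replace Step 1 by $n_{H-1}\le N$. ∎

## F Proof of Theorem 6

In this appendix, constants may depend on $B$. "Polynomial" means a polynomial of degree less than $\nu+d/2$. We use the approximation bound (6) and the seminorm $|\cdot|_Q$ of Appendix G.

**Uniform actions satisfy (4).** Let $f$ be as in (4), with $M=f(s,a^*)=\max_af(s,a)$. Take a cube $Q\times Q'\subset\mathcal Z$ that contains $(s,a^*)$ and has side $w=(c_0M)^{1/\nu}$. By (6), $f$ is within $Cc_0M$ of a polynomial on this cube.

The average absolute value of a polynomial over $Q'$ is at least a fixed fraction of its maximum absolute value there. So for small $c_0$,
$$\int f(s,a)\,da\ge cMw^{d_a}\ge cM^{1+d_a/\nu}.$$
Lemma 3 therefore applies to the uniform policy, with $\kappa_0=1+d_a/\nu$ and $\kappa=\theta_*$.

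It remains to bound the regression error in the matching norm, for an arbitrary state distribution.

**Lemma 4.** *Let $(s_i,a_i,y_i)_{i\le n}$ be i.i.d., with $n\ge4$. Suppose $s_i\sim\rho$, the action $a_i$ is uniform and independent of $s_i$, and $y_i\in[0,1]$ has conditional mean $f(s_i,a_i)$, where $\|f\|\le B$. There is an estimator $\hat f$, not depending on $\rho$, such that*
$$\mathbb E\int\sup_a|\hat f(s,a)-f(s,a)|^{\theta_*}\rho(ds)\le C\log^4n/n.$$

*Proof.* Write $\ell=\log n$, and let $D_0$ be the dimension of the space of polynomials in $s$.

**Step 1: an estimator at each width.** Fix $s$ and a dyadic $w\in[1/n,1]$. Let $Q$ be the dyadic state cube of side $w$ containing $s$. Let $m_w$ be the largest integer $m\ge1$ for which there are weights $\omega$, supported on $\{i:s_i\in Q\}$, such that
$$\|\omega\|_1\le D_0,\qquad\|\omega\|_\infty\le1/m,\qquad\sum_i\omega_i\,\mathsf p(s_i)=\mathsf p(s)\ \text{ for all polynomials }\mathsf p.$$
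Choose such weights using the states alone. If none exist, set $m_w=0$ and $\omega=0$. Note that $m_w\le n$, and that $m_w$ is nondecreasing in $w$.

Let $(e_j)$ be an orthonormal basis of the piecewise polynomials on the dyadic action cubes of side $w$, with each $e_j$ supported on one cube. Then $|e_j|\le Cw^{-d_a/2}$. Define
$$\hat f_w(s,a)=\Pi_{[0,1]}\sum_je_j(a)\sum_i\omega_ie_j(a_i)y_i,\qquad v_w=C_1\ell\sqrt{w^{-d_a}/m_w},\qquad \mathsf b_Q=C_1w^\nu|f|_{Q\times\mathcal A}.$$
We claim that, for large $C_1$ and conditionally on the states, with probability at least $1-1/n$,
$$\|\hat f_w(s,\cdot)-f(s,\cdot)\|_\infty\le \mathsf b_Q+v_w\quad\text{for all }w.\tag{$*$}$$

If $m_w<w^{-d_a}$, then $v_w\ge1$ and there is nothing to prove. Otherwise, the unclipped estimator has conditional mean $\sum_i\omega_i\,\mathrm{Proj}_wf(s_i,\cdot)$. Here $\mathrm{Proj}_w$ is the orthogonal projection onto the span of $(e_j)$, and its operator norm in the uniform norm is at most $C$. On each product of $Q$ with an action cube, this mean reproduces polynomials in $(s,a)$. By (6), the bias is at most $\mathsf b_Q$.

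The terms $\omega_ie_j(a_i)y_i$ are conditionally independent. Their total variance is at most $D_0/m_w$, and each is bounded by $Cw^{-d_a/2}/m_w\le C/\sqrt{m_w}$. Apply Bernstein's inequality and a union bound over the at most $Cn$ relevant pairs $(w,j)$. Every coefficient then deviates from its mean by at most $C\ell/\sqrt{m_w}$. At most $C$ basis functions are nonzero at any $a$, which proves $(*)$.

**Step 2: choosing the width.** We follow Lepski (1991). Let $\hat w$ be the largest $w$ such that
$$\|\hat f_w(s,\cdot)-\hat f_{w'}(s,\cdot)\|_\infty\le4v_{w'}\quad\text{for all }w'<w.$$
Set $\hat f(s,\cdot)=\hat f_{\hat w}(s,\cdot)$.

Suppose $(*)$ holds and some width has both $\mathsf b_Q\le t$ and $v_w\le t$. Let $w^\circ$ be the smallest width with $v_{w^\circ}\le t$. The bias bound decreases on subcubes, so it is at most $t$ at all widths up to $w^\circ$. For $w'<w^\circ$, the estimates at $w^\circ$ and $w'$ therefore differ by at most $3t+v_{w'}\le4v_{w'}$. Thus $\hat w\ge w^\circ$, and the error of $\hat f(s,\cdot)$ is at most $4t+2t=6t$.

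**Step 3: a partition adapted to $f$.** Fix $t\in[1/n,1]$. As in Birman and Solomyak (1967), partition $\mathcal S$ into the maximal dyadic cubes with $\mathsf b_Q\le t$. Call this partition $\mathcal Q$, and write $w_Q$ for the side of $Q$.

At side $w$ we have $\sum_Q\mathsf b_Q^2\le Cw^{2\nu}$. So at most $\min\{w^{-d_s},Cw^{2\nu}/t^2\}$ cubes have $\mathsf b_Q>t$, and there are none unless $w\ge ct^{1/\nu}$. On this range,
$$w^{-d_a}\min\{w^{-d_s},w^{2\nu}/t^2\}\le Ct^{2-\theta_*}.$$
To see this, put $w_0=t^{2/(2\nu+d_s)}$. For $w\ge w_0$, the left side is at most $w_0^{-d}$. For $w\le w_0$, it is monotone in $w$, with endpoint values $Ct^{-d_a/\nu}$ and $w_0^{-d}$.

Each member of $\mathcal Q$ is either $\mathcal S$ or a child of a cube with $\mathsf b_Q>t$. Summing over $O(\ell)$ widths gives
$$\sum_{Q\in\mathcal Q}w_Q^{-d_a}\le C\ell\,t^{2-\theta_*}.$$

**Step 4: most states have good weights.** Add an independent test state $s_0\sim\rho$, and represent each state by its vector of $D_0$ monomials. Every finite set of such vectors has a barycentric spanner: a subset of at most $D_0$ vectors that expresses all the others with coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2004). Indeed, take a basis of the span with maximum volume and apply Cramer's rule.

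Randomly relabel $s_0,\dots,s_n$. In each $Q\in\mathcal Q$, repeatedly remove a spanner of the remaining points. Do this $m_Q=\lceil C_1^2\ell^2w_Q^{-d_a}/t^2\rceil$ times, or until no point remains. By exchangeability, $s_0$ is removed with probability at most
$$\frac{D_0\sum_Qm_Q}{n+1}\le\frac{C\ell^3t^{-\theta_*}}n.$$

If $s_0\in Q$ survives, it has $m_Q$ representations with disjoint supports. Their average shows that $m_{w_Q}\ge m_Q$ at $s=s_0$. In particular, $w_Q\ge1/n$ and $v_{w_Q}\le t$.

By Step 2, the error at $s_0$ exceeds $6t$ with probability at most $C\ell^3t^{-\theta_*}/n+1/n$. The error is always at most $1$. Integrating this tail against $t^{\theta_*-1}dt$ proves the lemma. ∎

**Planning.** Split the episodes into $H-1$ groups of size $n=\lfloor N/(H-1)\rfloor$. Run Algorithm 1 with step 1 replaced by $f_h=H\hat f$, where $\hat f$ is the estimator of Lemma 4 applied to group $h$ with responses $V_{h+1}(s_{h+1})/H$. On the boundaries of action cubes, take the upper semicontinuous version, so that greedy actions exist. This does not increase the uniform error, because the target is continuous.

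The function $V_{h+1}$ is independent of group $h$, so Lemma 4 applies conditionally on it. Take $e_h(s)=\sup_a|f_h-P_hV_{h+1}|(s,a)$. Lemmas 2, 3 and 4 and Jensen's inequality give
$$\mathbb E\,\mathrm{Gap}(r)\le2H\sum_{h<H}\big(C^{h}\log^4n/n\big)^{1/\theta_*}\le C^H\big(\log^4N/N\big)^{1/\theta_*}.\qquad∎$$

## G RKHS Facts

**Local approximation.** The Matérn RKHS on $\mathbb R^d$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm. On a subset, it consists of restrictions, with the minimal-extension norm.

Let $|f|_Q$ be the top-order Sobolev seminorm on $Q$ of a minimal extension of $f$. For fractional order, this is the Slobodeckij seminorm. It is monotone in $Q$, and $\sum_Q|f|_Q^2\le C\|f\|^2$ over disjoint sets.

Let $Q$ be a cube of side $w\le1$. The Bramble–Hilbert lemma (Dupont and Scott, 1980), Sobolev embedding and scaling give a polynomial $\mathsf p_Qf$ of degree less than $\nu+d/2$, depending linearly and continuously on $f$, such that
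$$\sup_Q|f-\mathsf p_Qf|\le Cw^\nu|f|_Q.\tag{6}$$
Sobolev embedding also shows that $\phi$ is Hölder continuous. This gives Assumption 2 on bounded domains.

**Information gain.** Suppose that for each $j\ge0$ there is a subspace $W_j$ of dimension at most $C2^j$ with
$$\sup_z\mathrm{dist}(\phi(z),W_j)^2\le C2^{-j(p-1)}.$$
Taking partial sums, we may assume that the subspaces are nested. Splitting $\phi$ into orthogonal increments writes $\mathbf K_n$ as a sum of positive semidefinite matrices. The $j$-th has rank at most $C2^j$ and trace at most $Cn2^{-j(p-1)}$. By subadditivity of $\log\det(I+\cdot)$,
$$\Gamma(n)\le C\sum_j2^j\log(1+Cn2^{-jp})\le Cn^{1/p}.$$

Under polynomial eigendecay with uniformly bounded eigenfunctions, take $W_j$ to be the span of the first $2^j$ eigenfunctions.

For a Matérn kernel, suppose that $\mathcal Z$ is covered by $C2^j$ cubes of side $2^{-j/d_0}$ for each $j$. Take $W_j$ to be the span of the representers of the coefficients of $\mathsf p_Qf$ on these cubes. Then (6) gives $p=1+2\nu/d_0$. The domain of Theorem 2(b) has $d_0=1$, as required.

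**Bumps.** Fix a smooth $\psi:\mathbb R^2\to[0,1]$ with $\psi(0)=1$, supported in the open ball of radius $1/2$. Put
$$\psi_{K,j}(s,a)=\psi\big(K(s-1),\,Ka-j+\tfrac12\big).$$
On $\mathcal Z$, this function is supported in $\{1\}\times(\frac{j-1}K,\frac jK)$. Scaling in the Sobolev space of order $\nu+1$ on $\mathbb R^2$ gives $\|\psi_{K,j}\|\le CK^\nu$. The functions $1$, $\chi$ and $\psi_*$ are restrictions to $\mathcal Z$ of fixed smooth functions with compact support, so their norms are at most $C$.
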